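\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\vp}{\mathbf{p}}
\newcommand{\mS}{\mathbf{S}}
\newcommand{\mV}{\mathbf{V}}
\newcommand{\mJ}{\mathbf{J}}
\newcommand{\mG}{\mathbf{G}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\Tn}{\mathcal{T}_n}
\newcommand{\tp}{^{\mathsf{T}}}
\newcommand{\herm}{^{\mathsf{H}}}
\newcommand{\df}{\,\mathrm{d}f}

\begin{document}

\title{A Short Proof of the Two-Band Accuracy Limit for Localization from Rate--Distortion-Optimally Compressed Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Weiss's closed-form Fisher information rate and asymptotic Cram\'er--Rao lower bound for localizing a Gaussian source from rate--distortion-optimally compressed observations. The setting is that of the original theorem: line-of-sight propagation, a two-band, two-level spectrum, identical sensor noise levels and rates, Gaussian test channels, and Whittle's spectral representation of the information. The spectral matrix and its inverse are affine in the same matrix of phases. The information is therefore a sum over sensor pairs, which is evaluated by differentiating scalar exponentials.
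\end{abstract}

\begin{IEEEkeywords}
Distributed localization, rate--distortion theory, Fisher information, Cram\'er--Rao lower bound.
\end{IEEEkeywords}

\section{Introduction}
Sensors that cooperate to locate a source must often compress their recordings before sending them to a fusion center (FC). Rate--distortion (RD)-optimal compression under squared error favors the strongest frequencies~\cite{berger}, whereas sensitivity to delay favors the highest ones. Weiss~\cite[Theorem~1]{weiss} quantified this conflict through a closed-form Fisher information (FI) rate and Cram\'er--Rao lower bound (CRLB) for a two-band Gaussian model.

The work in that theorem is the evaluation of the four-factor trace in Whittle's formula~\cite{whittle}. In~\cite{weiss}, the derivatives of the spectral matrix are written as commutators, and the delay gradients are centered to produce vectors orthogonal to the steering vector. A lemma then evaluates the resulting products of rank-two matrices. The closest earlier result is the delay-vector FI matrix (FIM) of Hahn and Tretter~\cite{hahn,hahntretter} for uncompressed passive arrays, obtained from the likelihood of the Fourier coefficients. Also closely related is an identity of Vu and Lei~\cite[Lemma~A.2]{vulei} for real Gaussian covariances with two fixed eigenvalues: the Kullback--Leibler divergence is proportional to the squared Frobenius distance between the eigenprojections. See also~\cite[Lemma~2]{wahl} for the FI when the eigenvalues are fixed.

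This letter asks: \emph{Can the two-band bound be read directly from the entries of the spectral matrix?} Under the model of~\cite{weiss}, and starting from the same Whittle representation, it can. We write the integrand in the classical two-factor form of the Gaussian FI, $-\tr(\partial_i(\mS^{-1})\,\partial_j\mS)$ (cf.~\cite{bangs}). Both factors are scalar multiples of derivatives of one matrix, whose entries are the phases associated with the sensor pairs. A single chain of three equalities then evaluates the trace. The ingredients are standard, and the contribution is the shorter derivation. No lemma of~\cite{weiss} and no result of~\cite{hahn,hahntretter,vulei,wahl} is used.

\section{Problem Formulation}\label{sec:model}
We adopt the model of~\cite{weiss}. There are $M\ge2$ sensors at known points $\vp_1,\dots,\vp_M\in\mathbb{R}^d$ and a source at an unknown point $\vp\in\mathbb{R}^d$. For a propagation speed $c>0$, the delays and their differences are
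\begin{equation}
 \tau_m\triangleq\|\vp-\vp_m\|_2/c,\qquad
 \Delta_{m\ell}\triangleq\tau_m-\tau_\ell .
\end{equation}
We write $\partial_i\triangleq\partial/\partial p_i$ and take $\vp\notin\{\vp_1,\dots,\vp_M\}$, so that the delays are differentiable. Sensor $m$ records
\begin{equation}
 x_m(t)=s(t-\tau_m)+n_m(t).
\end{equation}
The processes $s,n_1,\dots,n_M$ are independent, real, zero-mean, stationary, Gaussian and bandlimited, with two-sided power spectral densities (PSDs) $S_s,S_{n_1},\dots,S_{n_M}$.

The location enters their joint law through the matrix
\begin{equation}\label{eq:V}
 \mV\triangleq\mb{v}\mb{v}\herm,\qquad
 V_{m\ell}=e^{-\jmath2\pi f\Delta_{m\ell}},
\end{equation}
where $v_m\triangleq e^{-\jmath2\pi f\tau_m}$. Sensor $m$ compresses its signal at $R_m$ bits per second. The FC estimates $\vp$ from the vector $\widehat{\mb{x}}$ of compressed signals over a horizon $[0,T]$.

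\section{CRLB After RD-Optimal Compression}\label{sec:crlb}
Compression is modeled by independent Gaussian test channels~\cite{berger,weiss}. Channel $m$ applies the filter
\begin{equation}\label{eq:filter}
 B_m(f)=\left[1-\frac{\lambda_m}{S_{x_m}(f)}\right]^+,\qquad
 S_{x_m}=S_s+S_{n_m},
\end{equation}
and adds independent Gaussian noise with PSD $\lambda_mB_m(f)$. Here $[u]^+=\max\{u,0\}$, the filter is zero where $S_{x_m}$ vanishes, and the water level $\lambda_m$ solves
\begin{equation}\label{eq:rate}
 R_m=\frac12\int\left[\log_2\frac{S_{x_m}(f)}{\lambda_m}\right]^+\df .
\end{equation}
None of these quantities depends on $\vp$. The spectral matrix of $\widehat{\mb{x}}$ is
\begin{equation}\label{eq:S}
 \mS(f;\vp)=S_s\,\mb{B}\mV\mb{B}+\diag(S_{w_1},\dots,S_{w_M}),
\end{equation}
where $\mb{B}\triangleq\diag(B_1,\dots,B_M)$ and $S_{w_m}\triangleq B_m^2S_{n_m}+\lambda_mB_m$.

\subsection{The spectral FI}\label{sec:whittle}
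Suppose that $\mS$ vanishes outside a retained band $[-W,W]$. On that band, suppose that $\mS$ is continuously differentiable in $\vp$, and that $\mS$, $\mS^{-1}$ and $\partial_i\mS$ are bounded, locally uniformly in $\vp$. Whittle's FI rate~\cite{whittle} is
\begin{equation}\label{eq:whittle}
 [\mJ_\infty]_{ij}=\frac12\int_{-W}^{W}
 \tr\!\big(\mS^{-1}(\partial_i\mS)\,\mS^{-1}(\partial_j\mS)\big)\df .
\end{equation}
Let $\mJ_T$ be the FIM of the record over $[0,T]$. Whittle's representation and the Cram\'er--Rao inequality~\cite{kay} state that
\begin{equation}\label{eq:standard}
 \mJ_T=T\mJ_\infty+o(T),\qquad
 \Cov(\widehat{\vp}-\vp)\succeq\mJ_T^{-1},
\end{equation}
the latter for every unbiased $\widehat{\vp}$ when $\mJ_T$ is nonsingular. These relations are also the starting point of~\cite[(12)--(15)]{weiss}, and they are all that our proof uses about the record.

As usual for bandlimited signals, they require a convention about what is recorded~\cite{slepian}. The sample paths are analytic, so an exact continuous record on any interval would determine the whole path and, by ergodicity, every $\Delta_{m\ell}$. We therefore understand the record as the samples of $\widehat{\mb{x}}$ in $[0,T]$ at the Nyquist rate $2W$, or in any other sense for which \eqref{eq:standard} holds. Appendix~\ref{app:whittle} verifies the representation for Nyquist samples. A reader who takes it as known, as~\cite{weiss} does, may skip that appendix.

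\section{The Two-Band Bound as a Sum over Pairs}
\subsection{The spectral model}\label{sec:twoband}
For $0<f_{\rm L}<f_{\rm H}$, let
\begin{equation}
 \mathcal{B}_{\rm L}\triangleq\{|f|\le f_{\rm L}\},\qquad
 \mathcal{B}_{\rm H}\triangleq\{f_{\rm L}<|f|\le f_{\rm H}\}.
\end{equation}
The source PSD equals $S_b$ on $\mathcal{B}_b$ for $b\in\{{\rm L},{\rm H}\}$, where $S_{\rm L}>S_{\rm H}>0$. Every noise PSD equals $N_0$ on both bands, and all PSDs vanish elsewhere. The sensors use a common rate $0<R<\infty$; at $R=0$ nothing is transmitted and the FI is zero. They thus share a water level $\lambda>0$ and, on $\mathcal{B}_b$, the values
\begin{equation}
 B_b=\left[1-\frac{\lambda}{S_b+N_0}\right]^+,\quad
 S_{w,b}=B_b^2N_0+\lambda B_b .
\end{equation}
Call a band \emph{active} if $B_b>0$. By \eqref{eq:rate}, the low band is always active, and the high band is active exactly when
\begin{equation}
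 R>R_{\rm crit}\triangleq f_{\rm L}\log_2\frac{S_{\rm L}+N_0}{S_{\rm H}+N_0}.
\end{equation}
On an active band $\mS\succeq S_{w,b}\mI\succ\mb{0}$, and elsewhere $\mS=\mb{0}$. The conditions of Section~\ref{sec:whittle} therefore hold with $W=f_{\rm H}$ if $R>R_{\rm crit}$, and with $W=f_{\rm L}$ otherwise.

\subsection{Closed-form CRLB}
Following~\cite{weiss}, define the effective signal-to-noise ratios and band weights
\begin{equation}\label{eq:gamma}
 \gamma_b\triangleq\frac{S_bB_b}{B_bN_0+\lambda},\qquad
 w_b\triangleq\frac{2M\gamma_b^2}{1+M\gamma_b}.
\end{equation}
Thus $\gamma_b=S_bB_b^2/S_{w,b}$ on an active band, and $\gamma_b=w_b=0$ on an inactive one. The two information terms are
\begin{equation}
 J_{\rm L}(R)\triangleq f_{\rm L}^3w_{\rm L},\qquad
 J_{\rm H}(R)\triangleq(f_{\rm H}^3-f_{\rm L}^3)w_{\rm H}.
\end{equation}
With $\mb{g}_i\triangleq[\partial_i\tau_1\ \cdots\ \partial_i\tau_M]\tp$ and the orthogonal projection $\mb{P}\triangleq\mI-\frac1M\mb{1}\mb{1}\tp$, the geometry matrix $\mG(\vp)$ has entries
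\begin{equation}\label{eq:G}
 G_{ij}\triangleq(\mb{P}\mb{g}_i)\tp(\mb{P}\mb{g}_j)=\mb{g}_i\tp\mb{P}\mb{g}_j .
\end{equation}

\begin{theorem}[Two-band FI rate and CRLB; Weiss~\cite{weiss}]\label{thm:main}
In the model of Section~\ref{sec:twoband}, with common rate $0<R<\infty$ and $\vp$ not at a sensor, the FI rate \eqref{eq:whittle} is
\begin{equation}\label{eq:main}
 \mJ_\infty=\frac{4\pi^2}{3}\big(J_{\rm L}(R)+J_{\rm H}(R)\big)\,\mG(\vp).
\end{equation}
If $\mG(\vp)$ is nonsingular, then as $T\to\infty$, every unbiased estimator $\widehat{\vp}$ based on the record over $[0,T]$, in the sense of Section~\ref{sec:whittle}, satisfies
\begin{align}
 \Cov(\widehat{\vp}-\vp)&\succeq\mJ_T^{-1}
 =\frac1T\mJ_\infty^{-1}+o\!\left(\frac1T\right)\notag\\
 &=\frac{3\,\mG^{-1}(\vp)}{4\pi^2T\big(J_{\rm L}(R)+J_{\rm H}(R)\big)}
 +o\!\left(\frac1T\right).\label{eq:bound}
\end{align}
\end{theorem}
\begin{IEEEproof}
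The proof is given in Appendix~\ref{app:proof}.
\end{IEEEproof}

\begin{remark}
The proof explains the factor $2M$ in $w_b$ and the projection in $\mG$. On band $b$, each ordered pair $(m,\ell)$ contributes
\[
 \frac{(2\pi f)^2\gamma_b^2}{1+M\gamma_b}\,
 \nabla\Delta_{m\ell}\,(\nabla\Delta_{m\ell})\tp
\]
to the integrand, and these outer products sum to $2M\mG$.
\end{remark}

\section{Discussion and Outlook}
The proof shares the rank-one inverse with~\cite{weiss}. It then differentiates that inverse instead of multiplying by it. This removes the commutators, the centered auxiliary vectors, the orthogonality relations and the rank-two products. Compared with the classical likelihood route~\cite{hahntretter}, it needs no determinant, no expected Hessian, and no intermediate FIM for delays relative to a reference sensor. The first equality in \eqref{eq:chain} is the complex, infinitesimal counterpart of the identity in~\cite{vulei}, obtained here without computing or expanding a divergence.

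The argument works because $\mb{v}\herm\mb{v}$ and the band gains do not depend on the location. Range-dependent attenuation or multipath would in general make the received power depend on $\vp$ and produce further terms. Such models lie outside Theorem~\ref{thm:main} and are not treated here.

\appendices
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

\section{Derivation of the Two-Band Bound}\label{app:proof}
Fix a frequency $f$ in an active band $b$, and write $\sigma=S_{w,b}$ and $\gamma=\gamma_b$. By \eqref{eq:S} and \eqref{eq:gamma},
\begin{equation}\label{eq:affine}
 \mS=\sigma(\mI+\gamma\mV),\qquad
 \mS^{-1}=\frac1\sigma\Big(\mI-\frac{\gamma}{1+M\gamma}\mV\Big),
\end{equation}
where the inverse is checked by multiplying out and using $\mV^2=M\mV$. Only $\mV$ depends on $\vp$. Since $\mS^{-1}(\partial_i\mS)\mS^{-1}=-\partial_i(\mS^{-1})$, the integrand of \eqref{eq:whittle} is
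\begin{align}
 -\tr\!\big(\partial_i(\mS^{-1})\,\partial_j\mS\big)
 &=\frac{\gamma^2}{1+M\gamma}\sum_{m,\ell}\partial_iV_{m\ell}\,\partial_jV_{\ell m}\notag\\
 &=\frac{(2\pi f)^2\gamma^2}{1+M\gamma}\sum_{m,\ell}\partial_i\Delta_{m\ell}\,\partial_j\Delta_{m\ell}\notag\\
 &=(2\pi f)^2\,w_b\,G_{ij}.\label{eq:chain}
\end{align}
The second equality uses $V_{m\ell}=e^{-\jmath2\pi f\Delta_{m\ell}}$ and $V_{\ell m}=e^{\jmath2\pi f\Delta_{m\ell}}$. For the third, substitute $\Delta_{m\ell}=\tau_m-\tau_\ell$ and expand: the sum is $2M\mb{g}_i\tp\mb{g}_j-2(\mb{1}\tp\mb{g}_i)(\mb{1}\tp\mb{g}_j)=2MG_{ij}$.

The integral of $\frac12(2\pi f)^2$ is $\frac{4\pi^2}{3}f_{\rm L}^3$ over $\mathcal{B}_{\rm L}$ and $\frac{4\pi^2}{3}(f_{\rm H}^3-f_{\rm L}^3)$ over $\mathcal{B}_{\rm H}$. An inactive band is absent from \eqref{eq:whittle} and has $w_b=0$. This proves \eqref{eq:main}. If $\mG$ is nonsingular, so is $\mJ_\infty$, because $w_{\rm L}>0$. Then \eqref{eq:standard} and the continuity of matrix inversion give \eqref{eq:bound}.\hfill$\blacksquare$

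\section{Whittle's Representation for Nyquist Samples}\label{app:whittle}
This appendix checks the background fact that~\cite{weiss} cites. Statements such as~\cite[Sec.~II]{delmas} assume absolutely summable covariances, which a jump in the spectrum rules out. The following standard Toeplitz argument (cf.~\cite{grenander,widom}) needs only the conditions of Section~\ref{sec:whittle}.

Let $n=\lfloor2WT\rfloor+1$. For a bounded measurable $M\times M$ function $\mb{F}$ on $[-W,W]$, put
\[
 \mb{F}_k=\frac1{2W}\int_{-W}^W\mb{F}(f)e^{\jmath\pi kf/W}\df,\quad
 \Tn(\mb{F})=[\mb{F}_{k-l}]_{k,l=0}^{n-1}.
\]
The samples at times $k/(2W)$, $0\le k<n$, have covariance $2W\Tn(\mS)$. The FIM of a real Gaussian vector $\mathcal{N}(\mb{0},\mb{C}(\vp))$ with $\mb{C}\succ\mb{0}$ has entries $\frac12\tr(\mb{C}^{-1}(\partial_i\mb{C})\mb{C}^{-1}(\partial_j\mb{C}))$~\cite[Sec.~3.9]{kay}. Hence
\begin{equation}\label{eq:finite}
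 [\mJ_T]_{ij}=\tfrac12\tr(\mb{A}_i\mb{A}_j),\qquad
 \mb{A}_i\triangleq\Tn(\mS)^{-1}\Tn(\partial_i\mS).
\end{equation}

In $L^2([-W,W];\mathbb{C}^M)$, let $\Pi$ be the orthogonal projection onto the span of the functions $e^{-\jmath\pi kf/W}\mb{a}$ with $0\le k<n$ and $\mb{a}\in\mathbb{C}^M$. Then $\Tn(\mb{F})$ represents $\Pi\mb{F}\Pi$, where $\mb{F}$ acts by multiplication. In operator norm, this gives $\|\Tn(\mb{F})\|\le\|\mb{F}\|_\infty$ and, since $\mS\succ\mb{0}$, also $\|\Tn(\mS)^{-1}\|\le\|\mS^{-1}\|_\infty$.

For bounded $\mb{F}$ and $\mb{H}$, the difference $\Tn(\mb{FH})-\Tn(\mb{F})\Tn(\mb{H})$ represents $\Pi\mb{F}(I-\Pi)\mb{H}\Pi$. The block $\mb{H}_k$ occurs $\min\{|k|,n\}$ times in $(I-\Pi)\mb{H}\Pi$. The squared Frobenius norm of the difference is therefore at most
\begin{equation}\label{eq:product}
 \|\mb{F}\|_\infty^2\sum_{k\in\mathbb{Z}}\min\{|k|,n\}\,\|\mb{H}_k\|_{\rm F}^2=o(n),
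\end{equation}
by Parseval's identity and dominated convergence.

Write $\approx$ for equality up to $o(\sqrt n)$ in Frobenius norm, and set $\mb{Q}_i=\mS^{-1}\partial_i\mS$. By \eqref{eq:product}, $\Tn(\mS)\Tn(\mb{Q}_i)\approx\Tn(\partial_i\mS)$. The operator norm bounds give $\mb{A}_i\approx\Tn(\mb{Q}_i)$ and, with \eqref{eq:product} again, $\mb{A}_i\mb{A}_j\approx\Tn(\mb{Q}_i\mb{Q}_j)$. Since $|\tr\mb{E}|\le\sqrt{nM}\,\|\mb{E}\|_{\rm F}$ for every $nM\times nM$ matrix $\mb{E}$, \eqref{eq:finite} becomes
\begin{align*}
 [\mJ_T]_{ij}&=\frac{n}{4W}\int_{-W}^{W}\tr(\mb{Q}_i\mb{Q}_j)\df+o(n)\\
 &=T[\mJ_\infty]_{ij}+o(T),
\end{align*}
as required.\hfill$\blacksquare$

\end{document}
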